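# The Capacity of Quantile Regression Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantile regression forest reads all conditional quantiles off one set of trees. This paper asks how many quantile levels one set of trees can serve before sharing has a cost. At a given point, with $n$ observations and $p$ covariates, the answer is of order $(\log n)^p$. Below this number, one forest can reproduce the predictions of separately grown forests, provided these converge at some polynomial rate. Above it, in smooth non-degenerate models, every forest suffers the curse of dimensionality. The lower bound covers every axis-parallel splitting rule, all leaf sizes and any number of trees, even trees grown with knowledge of the true distribution. If $d$ covariates are active, the smallest mean quantile error of any forest has exact order $n^{-2/(d+4)}(\log n)^{-p(d+2)/(d+4)}$. This holds even in a model where each quantile depends on at most one covariate and separate trees attain $n^{-2/5}$.

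**Keywords:** quantile regression, random forests, lower bounds, random convex hulls

## 1. Introduction

Quantile regression forests (Meinshausen, 2006) estimate the distribution of a response $Y$, given $X=x$, by a weighted empirical distribution. The weights come from an ensemble of trees and do not depend on the quantile level. One forest therefore yields all quantiles, and the estimates never cross.

**Sharing the Trees** In discussing his experiments, Meinshausen suggests that separate trees for each level might bring a marginal improvement. Later work has largely kept the shared weights and changed the splitting rule, so that splits respond to several quantiles or to the whole distribution (Athey et al., 2019; Ćevid et al., 2022; Duchemin and Obozinski, 2025). This raises a question about the weights themselves. With the best possible choice of trees, how many levels can one forest serve?

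For a single target, the weights are hardly a restriction. If one leaf around $x$ overestimates a conditional probability and another underestimates it, a mixture of the two is as accurate as desired. Trees that depend on the responses can thus use noise to cancel bias. It is shown here that this can be done for order $(\log n)^p$ equally spaced levels at once, and for no more.

**Earlier Work** Consistency of the forest estimate of the conditional distribution is studied by Meinshausen (2006) and Elie-Dit-Cosaque and Maume-Deschamps (2022). For the conditional mean, Wager and Walther (2015) and Bettinger and Portier (2026) give upper bounds that allow response-dependent splits.

The closest lower bounds also concern the mean, and they restrict how trees are grown. Lin and Jeon (2006) treat forests with splits that ignore the responses. Tan et al. (2022) prove a curse of dimensionality in additive models for single trees whose partition is independent of the responses being averaged. Cattaneo et al. (2022) analyze the CART criterion. The bounds below hold simultaneously for all forests that can be built on the sample.

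The question is also related to asking when the convex hull of a random walk in $\mathbb R^D$ contains the origin. For $n$ steps, the transition occurs at $D$ of order $\log n$ (Eldan, 2014; Tikhomirov and Youssef, 2017; Kabluchko et al., 2017). Here the walk is indexed by $p$-dimensional boxes and has a drift, and the distance to its hull has to be determined. Lemma 2 adapts the geometric time grid and net argument of Tikhomirov and Youssef. Lemma 5 follows the small-ball method of Mendelson (2015), with a gauge of the type used by Marcus and Rosiński (2001).

Section 2 gives notation and assumptions. Sections 3 and 4 treat the two sides of the threshold, and Section 5 derives the best rate over all levels. Two examples follow in Section 6.

## 2. Quantile Regression Forests

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. The dimension $p$ and the point $x\in(0,1)^p$ are fixed. Write $F$ and $Q_\alpha$ for the distribution function and quantiles of $Y$, given $X=x$.

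**Some Notation** A box is a product of intervals in $[0,1]^p$. Its volume is $|R|$, and $N(R)$ is the number of $X_i$ in it. A *forest* is any finite list of boxes $R_1,\dots,R_k$ that contain $x$ and satisfy $N(R_t)\ge1$. These are the leaves of $x$ in $k$ trees. Conversely, any such leaf can be cut out with at most $2p$ splits. Only the observations in a leaf matter, so leaves may be taken closed. The estimates are

$$
w_i=\frac1k\sum_{t=1}^k\frac{1_{\{X_i\in R_t\}}}{N(R_t)},\qquad 
\hat F(y)=\sum_{i=1}^n w_i1_{\{Y_i\le y\}},\qquad 
\hat Q_\alpha=\inf\{y:\hat F(y)\ge\alpha\}. \tag{1}
$$

As in Meinshausen (2006), all observations enter (1), whichever were used to grow the trees. Weights computed on resamples are treated in Section 5.

Errors are measured on the probability scale. Put $V_i=F(Y_i)$, $w(I)=\sum_iw_i1_{\{V_i\in I\}}$ and $\hat G(v)=w([0,v])$. The $\alpha$-quantile of $\hat G$ is $F(\hat Q_\alpha)$. The error at level $\alpha$ and the mean error are

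$$
\Delta(\alpha)=|F(\hat Q_\alpha)-\alpha|,\qquad 
\mathcal L=\int_0^1\Delta(\alpha)\,d\alpha=\int_0^1|\hat G(v)-v|\,dv .
$$

The levels $j/D$ divide the unit interval into *bins* $I_b=((b-1)/D,b/D]$. The error in the bin probabilities is

$$
e_D=\sum_{b=1}^D|w(I_b)-1/D| .
$$

The symbols $\|\cdot\|_q$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on $[0,1]$, and $|\zeta|$ is the Euclidean norm of a vector. Positive constants $c,C$ do not depend on $n$ or $D$ and may change from line to line. Throughout, $n$ is large.

**Assumptions** No assumption is made about the construction of trees. Three are made about the distribution.

**Assumption 1** *$X$ is uniform on $[0,1]^p$, and $F$ is continuous.*

Let $1\le d\le p$ and $\delta(z)^2=\sum_{j\le d}(z_j-x_j)^2$. The next assumption says that the conditional distribution varies smoothly in the first $d$ covariates.

**Assumption 2** *Given $X=z$, the variable $V=F(Y)$ has a density $f_z$. There are $s_1,\dots,s_d\in L^2[0,1]$ and $K<\infty$ such that, for all $z$,*

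$$
\Big\|f_z-1-\sum_{j\le d}(z_j-x_j)s_j\Big\|_2\le K\delta(z)^2 .
$$

In particular, $\|f_z-1\|_2\le C\delta(z)$. The last assumption says that pooling over any of these $d$ covariates changes the distribution. A *corner box* is a closed box of positive volume with $x$ as one of its corners.

**Assumption 3** *There is $g\in L^2[0,1]$ such that $\int_A\langle g,f_z-1\rangle\,dz\ge\int_A\delta(z)^2\,dz$ for every corner box $A$.*

In the examples, $g$ measures spread. The assumption then expresses the familiar fact that mixing distributions increases dispersion (Gneiting and Ranjan, 2013).

## 3. Few Quantiles

Up to order $(\log n)^p$ levels, sharing the trees costs nothing.

**Theorem 1** *Suppose Assumptions 1 and 2 hold, and let $\varepsilon>0$. There is $c>0$ such that, for $2\le D\le c(\log n)^p$, the following holds with probability tending to one. For all $q_1,\dots,q_{D-1}$ with $|F(q_j)-j/D|\le n^{-\varepsilon}$, there is a forest with*

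$$
\hat F(q_j)=j/D\quad\text{and}\quad \hat Q_{j/D}=\max\{Y_i:Y_i\le q_j\},\qquad j=1,\dots,D-1 .
$$

Taking $q_j=Q_{j/D}$ gives a forest with $e_D=0$. If the $q_j$ come from separate forests, they are observed responses and are reproduced exactly. The common forest can be computed from the data and the $q_j$ by linear programming.

**Proof** Let $\gamma=\min\{\varepsilon/2,\,1/(2p+2)\}$, $\ell=n^{-(1-\gamma)/p}$ and $T=\lfloor\gamma\log_2n/(2p)\rfloor$. Consider the $J=(T+1)^p$ boxes

$$
A_a=x+\prod_{j=1}^p[0,2^{-a_j}\ell],\qquad a\in\{0,\dots,T\}^p .
$$

Let $n_a=n|A_a|$, so that the largest box $A_0$ has $n_0=n^\gamma$. Let $N_{ab}$ count the observations with $X_i\in A_a$ and $V_i\in I_b$. Define $Z_a\in\mathbb R^D$ by

$$
Z_{ab}=(N_{ab}-n_a/D)\big/\sqrt{n_a/D}.
$$

Call the sample *ideal* if $f_z$ is replaced by $1$ for $z\in A_0$. The total variation distance between the true and ideal samples is at most $Cn^\gamma\ell\to0$, so either may be used.

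In the ideal sample, the probability that some observation in $A_0$ has $V_i$ within $n^{-\varepsilon}$ of a level $j/D$ is at most $2Dn^{\gamma-\varepsilon}\to0$. Outside this event, $N_{ab}$ is also the number of observations in $A_a$ with $Y_i\in(q_{b-1},q_b]$, for every admissible choice of the $q_j$. Here $q_0=-\infty$ and $q_D=\infty$.

Take any leaf $R$. Let $\pi_b$ be the proportion of its responses in $(q_{b-1},q_b]$, and put $\zeta_b=1/D-\pi_b$. By Lemma 2 below, $\zeta=\sum_at_aZ_a$ with $0\le t_a\le4|\zeta|/J$. With $c_a=t_a\sqrt{D/n_a}$,

$$
\pi_b+\sum_ac_aN_{ab}=\frac1D\Big(1+\sum_ac_an_a\Big)\qquad\text{for all }b .
$$

The nonnegative vectors $(c_a)$ for which the left side does not depend on $b$ form a rational polyhedron. Rational points are dense in it. Hence the $c_a$ can be chosen rational, subject to

$$
0\le c_a\le5|\zeta|J^{-1}\sqrt{D/n_a}. \tag{2}
$$

The normalized weights

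$$
w_i\ \propto\ \frac{1_{\{X_i\in R\}}}{N(R)}+\sum_ac_a1_{\{X_i\in A_a\}} \tag{3}
$$

are a rational convex combination of the weights of single leaves. Repeating leaves puts them in the form (1), and they give $\hat F(q_j)=j/D$. For $R=[0,1]^p$ all weights are positive, which yields the formula for $\hat Q_{j/D}$. ∎

**Lemma 2** *There is $c>0$ such that, for $D\le c(\log n)^p$, with probability tending to one every $\zeta\in\mathbb R^D$ can be written as $\sum_at_aZ_a$ with $0\le t_a\le4|\zeta|/J$.*

**Proof** Work with the ideal sample. The number of observations in $A_0$ can be made Poisson at a total variation cost of at most $|A_0|\to0$.

Let $B_a$ be $A_a$ with all boxes $A_{a'}\subsetneq A_a$ removed. These sets are disjoint, $A_a=\bigcup_{a'\ge a}B_{a'}$, and $n|B_a|\ge n^{\gamma/2}$. Let $G$ be the $J\times D$ matrix of standardized counts in the sets $B_a\times I_b$. Its entries are independent, and $Z=\Theta G$ with

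$$
\Theta_{aa'}=(|B_{a'}|/|A_a|)^{1/2}\,1_{\{a'\ge a\}},\qquad 
(\Theta\Theta^\top)_{aa'}=\frac{|A_a\cap A_{a'}|}{\sqrt{|A_a||A_{a'}|}}=\prod_{j=1}^p2^{-|a_j-a_j'|/2}. \tag{4}
$$

The rows of $\Theta$ have unit length. The row sums of $\Theta\Theta^\top$ are at most $6^p$, so $\|\Theta\|\le6^{p/2}$.

By the $L^1$ Berry–Esseen bound, a standardized Poisson variable with mean $\mu$ can be coupled to a standard normal variable with expected distance $O(\mu^{-1/2})$. As $J$ and $D$ are bounded by powers of $\log n$, there is a standard Gaussian matrix $G'$ with $\|G-G'\|\to_p0$.

For a unit vector $u\in\mathbb R^D$, put $\Psi(u)=\sum_a((\Theta G'u)_a)_+$. This has mean $J/\sqrt{2\pi}$ and is a $(6^pJ)^{1/2}$-Lipschitz function of the standard Gaussian vector $G'u$. Gaussian concentration gives $P\{\Psi(u)<J/3\}\le e^{-cJ}$.

For $D\le J$, we have $\|G'\|\le3\sqrt J$ with probability tending to one. Then $\Psi$ is $(3\cdot6^{p/2}J)$-Lipschitz in $u$. The sphere has a net of mesh $6^{-p/2}/72$ with at most $C^D$ points. If $D/J$ is below a small constant, a union bound gives $\Psi\ge7J/24$ on the whole sphere. Returning to $G$, with probability tending to one,

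$$
\sum_a(Z_a^\top u)_+\ge J/4\qquad\text{for all unit vectors }u .
$$

The left side is the support function of the compact convex set $\{\sum_at_aZ_a:0\le t_a\le1\}$. This set therefore contains the ball of radius $J/4$ about the origin. ∎

## 4. Many Quantiles

**A Fixed Leaf** For comparison, let $D\le\sqrt n$ and consider the single leaf

$$
R_h=\{z:|z_j-x_j|\le h\text{ for }j\le d\},\qquad h=(D/n)^{1/(d+4)} .
$$

It contains order $nh^d=D/h^4$ observations. Given which observations these are, their $V_i$ are independent with a common density $\bar f$. By symmetry and Assumption 2, $\|\bar f-1\|_2\le Ch^2$. Let $\zeta$ be the vector of errors in the bin probabilities. Its squared bias is at most $Ch^4/D$ and its total variance is at most $1/N(R_h)$. Hence

$$
|\zeta|=O_p(h^2/\sqrt D),\qquad e_D=O_p(r_n),\qquad\text{where } r_n=(D/n)^{2/(d+4)}. \tag{5}
$$

**The Lower Bound** Once $D$ exceeds a large multiple of $(\log n)^p$, no forest improves on this order of $e_D$.

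**Theorem 3** *Suppose Assumptions 1–3 hold and $(\log n)^p\le D\le\sqrt n$. With probability at least $1-C\{(\log n)^p/D\}^{1/2}-o(1)$, every forest satisfies*

$$
e_D\ge c\,r_n\qquad\text{and}\qquad\max_{1\le j<D}\Delta(j/D)\ge c\,r_n/D .
$$

**Proof** The weights are split into a part from very small boxes and a remainder. It is shown that the first part, the bias of the remainder and the noise of the remainder cannot cancel one another. For later use, Steps 1–4 allow the bins to be rotated modulo 1, with bounds that are uniform in the rotation.

Put $m=n/D$ and $\kappa=\sqrt{\log n}$. Let $\mathcal K$ be the cone of finite nonnegative combinations of indicators of corner boxes with volume at least $\kappa/n$. All smaller corner boxes lie in

$$
U=\Big\{z:\prod_{j=1}^p|z_j-x_j|<\kappa/n\Big\},\qquad n|U|\le C\kappa(\log n)^{p-1}.
$$

Almost surely no $X_i$ shares a coordinate with $x$. Cutting each leaf into at most $2^p$ corner boxes therefore gives

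$$
Dw_i=\varphi_0(X_i)+\varphi(X_i),\qquad\varphi\in\mathcal K,\quad\varphi_0\ge0,\quad\varphi_0=0\text{ outside }U. \tag{6}
$$

Let $\nu$ be the counting measure of the pairs $(X_i,V_i)$ minus its expectation. Write $\nu(\varphi\otimes\chi)$ for its integral of $\varphi(z)\chi(v)$. For $\varphi\in\mathcal K$, define the mass, bias, spread and noise by

$$
\mu=m\!\int\!\varphi,\qquad B=m\!\int\!\varphi(z)(f_z-1)\,dz,\qquad S=m\!\int\!\varphi\,\delta^2,\qquad\xi_b=\nu(\varphi\otimes1_{I_b}).
$$

Regard $\xi$ as the function on $[0,1]$ with value $\xi_b$ on $I_b$. Let $\theta(u)=\min(u,u^2)$, and define the noise level $\psi=\psi(\varphi)$ by

$$
m\int\theta(\varphi/\psi)=1,
$$

with $\psi(0)=0$. All these quantities are positively homogeneous in $\varphi$.

*Step 1: Finitely many test functions detect the bias.* Take an orthonormal basis $(g_l)$ of the span of $g,s_1,\dots,s_d$. By Assumption 2, $B$ is within $KS$ of this span. By Assumption 3, $S\le\langle g,B\rangle$. Thus

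$$
\|B\|_2+S\le C\max_l|\langle g_l,B\rangle|\qquad\text{for all }\varphi\in\mathcal K. \tag{7}
$$

This remains true, with constant $2C$, if each $g_l$ is changed by at most $1/(2C)$ in $L^2$. Approximate the $g_l$ by continuous periodic functions, and these by their bin averages. Since $\int B=0$, their means can be subtracted. After rescaling, (7) holds with at most $d+1$ deterministic functions $g_l$ that are constant on bins, have mean zero and are bounded by one in absolute value.

*Step 2: A good event.* Let $E$ be the union of the bins that contain some $V_i$ with $X_i\in U$. Its expected length is at most $n|U|/D\to0$. Put

$$
\eta_n=\{(\log n)^p/D\}^{1/2}+(\log n)^{-1/8},
$$

and let $\varepsilon>0$ be a small constant. By Lemmas 4 and 5 below and Markov's inequality, the following holds with probability at least $1-C\eta_n/\varepsilon-o(1)$. The length of $E$ is at most $\varepsilon^2$, and for all $\varphi\in\mathcal K$,

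$$
\Big|\int\xi\Big|\le\varepsilon\psi,\qquad\max_l|\langle g_l,\xi\rangle|\le\varepsilon\psi, \tag{8}
$$

$$
\int\xi_-\ge(c_0-\varepsilon)\psi,\qquad\int(\xi_--\psi/\varepsilon)_+\le C_0\varepsilon\psi. \tag{9}
$$

Here $\xi_-=\max(-\xi,0)$. The constants in what follows do not depend on $\varepsilon$, once it is small enough.

*Step 3: No cancellation.* Let $H$ be the histogram with height $Dw(I_b)$ on $I_b$, so that $e_D=\|H-1\|_1$. Let $H_0$ be the part of $H$ that comes from $\varphi_0$. It is nonnegative and vanishes outside $E$. Put $\lambda=\int H_0$, and let $\bar B$ be $B$ averaged within bins. Then $H=H_0+\mu+\bar B+\xi$. Integration gives $\mu=1-\lambda-\int\xi$, so

$$
H-1=(H_0-\lambda)+\bar B+\Big(\xi-\int\xi\Big). \tag{10}
$$

Testing (10) against $g_l$ gives $|\langle g_l,B\rangle|\le e_D+\lambda+\varepsilon\psi$. By (7),

$$
\|B\|_2+S\le C(e_D+\lambda+\varepsilon\psi).
$$

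Taking $L^1$ norms in (10) and using (9) gives

$$
(c_0-\varepsilon)\psi\le\|\xi\|_1\le e_D+2\lambda+\|B\|_2+\varepsilon\psi .
$$

For small $\varepsilon$, these two inequalities imply $\psi+\|B\|_2+S\le C(e_D+\lambda)$.

It remains to bound $\lambda$. By (9), $\int_E\xi_-\le|E|\psi/\varepsilon+C_0\varepsilon\psi\le C\varepsilon\psi$. Integrating (10) over $E$ therefore gives

$$
(1-\varepsilon^2)\lambda\le e_D+\varepsilon\|B\|_2+C\varepsilon\psi\le e_D+C\varepsilon(e_D+\lambda).
$$

Hence $\lambda\le3e_D$ for small $\varepsilon$, and

$$
\lambda+\psi+\|B\|_2+S\le Ce_D. \tag{11}
$$

*Step 4: Spread and noise cannot both be small.* As $r_n\to0$, it can be assumed that $e_D$ is below a small constant. Then (8) and (11) give $\mu\ge1/2$ and $\psi\le1/8$.

The set $O=\{z:\delta(z)^2\le4S\}$ has volume at most $CS^{d/2}$. Markov's inequality gives $m\int_O\varphi\ge\mu-1/4\ge1/4$. Split this integral according to whether $\varphi>\psi$, and apply the Cauchy–Schwarz inequality where $\varphi\le\psi$. By the definition of $\psi$,

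$$
\tfrac14\le m\int_O\varphi\le\psi\big(1+\sqrt{m|O|}\big)\le\tfrac18+C\sqrt m\,e_D^{\,1+d/4}.
$$

Thus $e_D\ge c\,m^{-2/(d+4)}=c\,r_n$.

*Step 5: From bins to quantiles.* Fix a small $\omega>0$. Let $W$ be the union of the disjoint windows $[j/D-\omega r_n/D,\ j/D+\omega r_n/D]$, so that $|W|\le2\omega r_n$. The probability that some observation has $X_i\in U$ and $V_i\in W$ is at most $Cn|U||W|^{1/2}\to0$. Exclude this event. Using Lemma 4, also add the bound $|\nu(\varphi\otimes1_W)|\le\varepsilon D\psi$, for all $\varphi\in\mathcal K$, to the event of Step 2. Since $\mu\le1+\varepsilon\psi\le2$, (11) gives

$$
w(W)=\mu|W|+\langle1_W,B\rangle+D^{-1}\nu(\varphi\otimes1_W)\le4\omega r_n+C(|W|^{1/2}+\varepsilon)e_D .
$$

Suppose that $\Delta(j/D)\le\omega r_n/D$ for all $j$. Then the $j/D$-quantile of $\hat G$ lies in the $j$th window, so $|\hat G(j/D)-j/D|$ is at most the weight of that window. It follows that $e_D\le2w(W)$, and hence $e_D\le16\omega r_n$. For small $\omega$, this contradicts Step 4. ∎

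In the next two lemmas, a *Poisson sample* has a Poisson number of observations with mean $n$.

**Lemma 4** *For the given sample and for a Poisson sample, every measurable $\chi:[0,1]\to[-1,1]$ satisfies*

$$
\mathbb E\sup_{\varphi\in\mathcal K,\ \psi(\varphi)=1}|\nu(\varphi\otimes\chi)|\le CD\eta_n .
$$

**Proof** Sort the corner boxes of volume at least $\kappa/n$ into classes, according to their orthant and the dyadic intervals $(2^{-i-1},2^{-i}]$ that contain their side lengths. There are at most $C(\log n)^p$ classes. All members of a class $a$ contain a common box $A_a^-$ and lie in a common box of volume at most $2^p|A_a^-|$. Put

$$
k_a=n|A_a^-|\ge2^{-p}\kappa,\qquad M_a=k_a^{-1/2}\sup_{A\text{ in class }a}|\nu(1_A\otimes\chi)| .
$$

First, $\mathbb EM_a^{8p}\le C$. To see this, symmetrize with independent signs. In the Poisson case this is done by subtracting an independent copy, which doubles the intensity. Given the observations, the symmetrized sums are rectangular partial sums of a $p$-dimensional array of independent centered variables. Apply Doob's inequality in each coordinate (Cairoli, 1970) and then Khintchine's inequality. The $8p$-th moment of the largest sum is at most $CN^{4p}$, where $N$ is the count in the enclosing box. Finally, $\mathbb EN^{4p}\le Ck_a^{4p}$ because $k_a\ge1$.

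Now let $\psi(\varphi)=1$, and let $c_a$ be the total coefficient of class $a$ in $\varphi$. Then $\varphi\ge\sum_ac_a1_{A_a^-}$. The function $\theta$ is increasing and superadditive, so

$$
\sum_ak_a\theta(c_a)\le n\int\theta(\varphi)=D .
$$

Treating the classes with $c_a\le1$ and $c_a>1$ separately gives

$$
|\nu(\varphi\otimes\chi)|\le\sum_ac_a\sqrt{k_a}\,M_a\le\Big(D\sum_aM_a^2\Big)^{1/2}+CD\kappa^{-1/2}\max_aM_a. \tag{12}
$$

The moment bound gives $\mathbb E\sum_aM_a^2\le C(\log n)^p$ and $\mathbb E\max_aM_a\le C(\log n)^{1/8}$. The claim follows from $\kappa\ge\sqrt{\log n}$. ∎

**Lemma 5** *There are constants $c_0,C_0>0$ such that, for each $\varepsilon\in(0,1)$, the inequalities (9) hold for all $\varphi\in\mathcal K$ with probability at least $1-C\eta_n/\varepsilon$.*

**Proof** By homogeneity, let $\psi(\varphi)=1$. Write $\mathbb E^*$ for expectation under a Poisson sample, and put

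$$
\tau_b=n\int\theta(\varphi(z))\int_{I_b}f_z(v)\,dv\,dz .
$$

These numbers are the bin averages of a mixture of the densities $f_z$. Their mean over $b$ is therefore $1$, and their mean square is at most $K_1=\sup_z\|f_z\|_2^2$. Bins with $\tau_b<1/2$ contribute at most $1/2$ to the mean, and those with $\tau_b>4K_1$ contribute at most $1/4$. Hence a fraction at least $1/(16K_1)$ of the bins has $\tau_b\in[1/2,4K_1]$.

For $u\ge0$ we have $\theta(u)/3\le e^{-u}-1+u\le\theta(u)$ and $\theta(2u)\le4\theta(u)$. The Laplace functional of the Poisson process thus gives

$$
\mathbb E^*e^{-\xi_b}\ge e^{\tau_b/3},\qquad\mathbb E^*e^{-2\xi_b}\le e^{4\tau_b}.
$$

Apply the inequality $e^s-1\le(s_+)^{1/2}e^s$ with $s=-\xi_b$, followed by the Cauchy–Schwarz inequality. This gives $\mathbb E^*(\xi_b)_-\ge\tau_b^2e^{-4\tau_b}/9$, and so

$$
\mathbb E^*\int\xi_-\ge c_0. \tag{13}
$$

Next, the part of $\xi_b$ that comes from $\{\varphi>1\}$ is at least $-\tau_b$. The remaining part is centered and has variance at most $\tau_b$. Hence $\mathbb E^*(\xi_b)_-^2\le2\tau_b+2\tau_b^2$. Since $(t-1/\varepsilon)_+\le\varepsilon t^2$,

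$$
\mathbb E^*\int(\xi_--1/\varepsilon)_+\le C\varepsilon. \tag{14}
$$

Let $\rho(t)$ be either $t_-$ or $(t_--1/\varepsilon)_+$. Both functions are 1-Lipschitz and vanish at zero. For a Poisson sample, the processes $\varphi\mapsto\xi_b$ are independent across bins. Let $\mathcal B$ be a set of bins and let $\sigma_b$ be independent signs. Symmetrization, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) and Lemma 4 give

$$
\mathbb E^*\sup_\varphi\Big|\sum_{b\in\mathcal B}\{\rho(\xi_b)-\mathbb E^*\rho(\xi_b)\}\Big|\le4\,\mathbb E^*\sup_\varphi\Big|\sum_{b\in\mathcal B}\sigma_b\xi_b\Big|\le CD\eta_n. \tag{15}
$$

To return to the given sample, divide the bins into two sets, each of total length at least $1/3$. Let $\mathcal B$ be either set, and let $\pi$ be the probability that $V$ falls in it. As $\|f_z-1\|_2\le C\delta(z)$, we have $1-\pi\ge c$.

The first supremum in (15) depends only on the observations with $V_i$ in these bins. Given their number, they have the same law in both sampling schemes. For the number itself,

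$$
\frac{P\{\mathrm{Bin}(n,\pi)=j\}}{P\{\mathrm{Poi}(n\pi)=j\}}=\frac{P\{\mathrm{Poi}(n-n\pi)=n-j\}}{P\{\mathrm{Poi}(n)=n\}}\le\frac{C}{\sqrt{1-\pi}} .
$$

That supremum therefore has expectation at most $CD\eta_n$ under the given sample as well. Add the bounds for the two sets of bins, apply Markov's inequality, and use (13) and (14). ∎

## 5. All Quantiles

**The Best Forest** The two sides of the threshold together determine the smallest mean error, including its logarithmic factor.

**Theorem 6** *Suppose Assumptions 1–3 hold. Let $\mathcal L_n^*$ be the infimum of $\mathcal L$ over all forests, and let*

$$
\rho_n=n^{-2/(d+4)}(\log n)^{-p(d+2)/(d+4)} .
$$

*Then both $\mathcal L_n^*/\rho_n$ and $\rho_n/\mathcal L_n^*$ are bounded in probability.*

**Proof** If $D$ is of order $(\log n)^p$, then $r_n/D$ is of order $\rho_n$.

For the lower bound, let $e_D(u)$ be the bin error after rotating the bins by $u\in[0,1/D)$. It is at most twice the sum of $|\hat G(v)-v|$ over the bin endpoints. Hence

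$$
\int_0^{1/D}e_D(u)\,du\le2\mathcal L. \tag{16}
$$

Given $\eta>0$, take $D$ to be a sufficiently large multiple of $(\log n)^p$. For each $u$, Steps 1–4 above show that all forests satisfy $e_D(u)\ge cr_n$ with probability at least $1-\eta$. By Fubini's theorem and Markov's inequality, with probability at least $1-2\eta$ this holds for at least half of the rotations. Then (16) gives $\mathcal L_n^*\ge cr_n/(4D)$.

For the upper bound, take $\gamma=1/(2p+2)$ and $D=\lfloor c(\log n)^p\rfloor$, with $c$ from Lemma 2. Use the forest (3) with $q_j=Q_{j/D}$ and $R=R_h$. Choose its coefficients as functions of the counts $N_{ab}$ and the proportions $\pi_b$.

For $v\in I_b$, define

$$
\Gamma_v(t)=\big(1_{\{v\le t\}}-Dt+b-1\big)1_{\{t\in I_b\}} .
$$

This function is bounded by one in absolute value and is supported on one bin. It has mean zero if $v$ is uniform on that bin. Every bin has forest weight $1/D$, so $\hat G(t)-t=\sum_iw_i\Gamma_{V_i}(t)$. The right side of (3) sums to at least one. With $u_i=\sum_ac_a1_{\{X_i\in A_a\}}$, it follows that

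$$
\mathcal L\le\Big\|\frac1{N(R_h)}\sum_{X_i\in R_h}\Gamma_{V_i}\Big\|_1+\Big\|\sum_iu_i\Gamma_{V_i}\Big\|_2. \tag{17}
$$

Given $N(R_h)$, the average in the first term has mean $\int\Gamma_v(\bar f(v)-1)\,dv$, of $L^1$ norm at most $Ch^2/D$. Its variance in $L^2$ is at most $1/(DN(R_h))$, which has order $h^4/D^2$. The first term is thus $O_p(h^2/D)$.

For the second term, use the ideal sample and condition on all covariates and bin labels. The $u_i$ are then fixed, and the $V_i$ with $X_i\in A_0$ are independent and uniform on their bins. By (2), the conditional second moment of this term is at most

$$
\frac1D\sum_iu_i^2\le\frac{25|\zeta|^2}{J^2}\sum_i\Big(\sum_an_a^{-1/2}1_{\{X_i\in A_a\}}\Big)^2 .
$$

By (4), the last sum over $i$ has expectation at most $6^pJ$. As $J$ is of order $D$, (5) shows that the second term is also $O_p(h^2/D)$. Since $h^2=r_n$, the upper bound follows. ∎

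**Resampled Weights** Many implementations compute each tree's weights on a bootstrap sample or a held-out subsample. This does not improve the exponent.

Let the number of trees be deterministic. Give tree $t$ a resample of between $c'n$ and $n$ uniform draws, with or without replacement and independent of the data, where $c'>0$ is fixed. In (1), count each observation with its multiplicity in that resample, both in the numerator and in $N(R_t)$. The leaves may depend on the data and on all resamples, as long as the denominators are positive.

**Theorem 7** *Under Assumptions 1–3, with probability tending to one, every choice of leaves with these weights satisfies $\mathcal L\ge c\,n^{-2/(d+4)}(\log n)^{-(p+2)}$.*

**Proof** Take $D=\lceil(\log n)^{p+2}\rceil$ and $\kappa=(\log n)^2$, and fix a rotation of the bins. Steps 1–4 and Lemmas 4 and 5 use only the representation (6) and the conditions $\kappa\ge\sqrt{\log n}$ and $\kappa(\log n)^{p-1}=o(D)$. They therefore apply with probability tending to one.

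Call a leaf *large* if one of its corner boxes has volume at least $\kappa/n$. All other leaves lie in $U$. With probability tending to one, $cn|R|\le N(R)\le Cn|R|$ for all large leaves. This follows from Chernoff's bound, applied to inner and outer boxes with dyadic side lengths.

Consider the finite family of distributions consisting of the point masses at those $V_i$ with $X_i\in U$, and the full-sample empirical distributions of $V$ in large leaves. Any mixture of them has the form (6). Let $\lambda_R$ be its coefficient on a large leaf $R$. The largest corner box of $R$ then enters $\varphi$ with coefficient $D\lambda_R/N(R)$. The second inequality in (12), with every $M_a$ replaced by one, gives

$$
\sum_R\frac{\lambda_R}{\sqrt{N(R)}}\le\frac CD\sum_ac_a\sqrt{k_a}\le\frac{C\psi}{\log n}.
$$

By (11) and Step 4, every mixture therefore satisfies

$$
e_D\ge c\Big(r_n+\log n\sum_R\lambda_RN(R)^{-1/2}\Big).
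$$

The right side is affine in the mixture coefficients. The left side is the maximum of $\sum_iw_i\chi(V_i)-\int\chi$ over functions $\chi$ that are constant on bins and satisfy $|\chi|\le1$. By the minimax theorem, one such $\chi$, depending only on the data, works for all mixtures. Thus $\chi(V_i)-\int\chi\ge cr_n$ whenever $X_i\in U$. Moreover, the mean $\bar\chi_R$ of $\chi(V_i)$ over any large leaf satisfies

$$
\bar\chi_R-\int\chi\ge cr_n+c\log n/\sqrt{N(R)}. \tag{18}
$$

Condition on the data, and let $m_i$ be the multiplicities in one resample. Boxes pick out at most $(n+1)^{2p}$ sets of observations. Bernstein's inequality also applies to draws without replacement (Hoeffding, 1963). With probability at least $1-1/n$, it gives for all large leaves

$$
\sum_{X_i\in R}m_i\ge cN(R),\qquad\Big|\sum_{X_i\in R}m_i\{\chi(V_i)-\bar\chi_R\}\Big|\le C\sqrt{N(R)\log n}.
$$

Resampling then changes $\bar\chi_R$ by less than the last term of (18). For such a tree, the resampled leaf mean of $\chi$ exceeds $\int\chi$ by at least $cr_n$, whichever leaf is chosen.

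By Markov's inequality, the fraction of remaining trees is at most $n^{-1/2}=o(r_n)$ with probability tending to one. For each of them, the difference is at least $-2$. Hence $e_D\ge cr_n/2$. The probability bounds are uniform in the rotation, so (16) gives $\mathcal L\ge cr_n/D$ as before. ∎

These results have three limitations. First, the forests constructed in Theorems 1 and 6 are tailored to $x$. The lower bounds apply to all forests, but it remains open whether one forest can attain them at most points simultaneously. Second, $p$ is fixed and the constants are not tracked, so the threshold is an asymptotic order and gives no numerical cutoff. Third, oblique splits, negative weights and weights computed on resamples of size $o(n)$ are not covered.

## 6. Examples

**One Covariate for Each Level** Let $X$ be uniform, and let the conditional quantiles of $Y$, given $X=z$, be

$$
Q_\alpha(z)=\alpha+\sum_{j=1}^dz_j\beta_j(\alpha).
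$$

Here $\beta_j\ge0$ is smooth and not identically zero, has compact support in $J_j=((j-1)/d,j/d)$, and satisfies $|\beta_j'|\le1/2$. This is a linear quantile regression model in which each quantile depends on at most one covariate.

The conditional density is smooth in $(z,y)$ and lies between $2/3$ and $2$ on $[0,1]$, so Assumptions 1 and 2 hold. For Assumption 3, choose $a_j$ so that $\int(Q_\alpha(x)-a_j)\beta_j(\alpha)\,d\alpha=0$, and let $\tilde g(y)=(y-a_j)^2$ on $J_j$. Since $\alpha\mapsto Q_\alpha(z)$ maps each $J_j$ onto itself, expanding the square gives

$$
\mathbb E\{\tilde g(Y)\mid X=z\}-\mathbb E\{\tilde g(Y)\mid X=x\}=\sum_{j=1}^d(z_j-x_j)^2\int\beta_j^2 .
$$

A multiple of $v\mapsto\tilde g(Q_v(x))$ thus serves as $g$, at every interior point $x$.

Now use a separate tree for the levels in each $J_j$, with leaf $\{z:|z_j-x_j|\le n^{-1/5}\}$. For $y$ in a neighborhood of the closure of $J_j$, the conditional distribution function depends on $z_j$ alone. On this neighborhood, the leaf has bias $O(n^{-2/5})$ by symmetry. Its stochastic error is $O_p(n^{-2/5})$ by the Dvoretzky–Kiefer–Wolfowitz inequality. These $d$ trees therefore achieve

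$$
\sup_\alpha\Delta(\alpha)=O_p(n^{-2/5}).
$$

By Theorem 1, one forest reproduces their predictions at $c(\log n)^p$ equally spaced levels. By Theorem 6, a forest that serves all levels has mean error at least $n^{-2/(d+4)-o(1)}$. For every $d\ge2$, sharing the trees costs a power of $n$.

**The Gaussian Linear Model** Let $X$ be uniform and $Y=\sum_{j\le d}\beta_jX_j+\epsilon$, with all $\beta_j\ne0$ and independent standard normal noise. With $t=\sum_{j\le d}\beta_j(z_j-x_j)$,

$$
f_z(v)=\exp\{t\,\Phi^{-1}(v)-t^2/2\}.
$$

This is a smooth function of $t$ with values in $L^2$, which gives Assumption 2. For $g=(\Phi^{-1})^2$, we have $\langle g,f_z-1\rangle=t^2$. On a corner box with side lengths $h_j$, the mean of $t^2$ is at least the variance of $t$, namely $\sum_{j\le d}\beta_j^2h_j^2/12$. The mean of $\delta^2$ is $\sum_{j\le d}h_j^2/3$. Assumption 3 therefore holds after rescaling $g$. Least squares estimates all quantiles in this model at rate $n^{-1/2}$, whereas the best forest has rate $\rho_n$.

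## 7. Conclusions

The leaves around a point come in order $(\log n)^p$ essentially different shapes and sizes. A forest can use their independent fluctuations to adjust that many quantile levels. With more levels, bias and noise no longer cancel, and the error in the bin probabilities is at least of the order attained by one fixed leaf.

The accuracy of shared weights is then governed by the number of covariates that affect the whole conditional distribution. This can far exceed the number that affect any one quantile, and no axis-parallel splitting rule removes the loss. Avoiding it requires a change to the estimator, such as weights that depend on the level.
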